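# Scoped Stability and Complexity of Closure

Claude

*Autonomous unpublished manuscript*

## Abstract

The closure algorithm of de Waal and van der Gaag describes an independence relation by two lists of dominant triplets, one ordinary and one stable, and is known to halt after finitely many iterations. We let each statement carry a scope within which it is stable, and give a closure algorithm for such statements. Its output is canonical, identifies every stable independence, and has a size bounded in terms of the number of input statements alone. Two lists, in contrast, may need $2^{n-4}$ triplets for two statements on $n$ variables. If the input is stable except with respect to $w$ variables, the algorithm halts after $O(2^wn^3)$ iterations. For $w\le\sqrt n$ the worst case is exactly of order $2^wn^2$. We further show that the closure can be listed in workspace $O(2^wn^3)$, and that derivability from the stable semi-graphoid axioms is PSPACE-complete.

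## 1 Introduction

A few independence statements can have a very large number of consequences under the semi-graphoid axioms [10]. Closure algorithms therefore aim at a short list from which each consequence can be read off by a simple comparison. Studený [15] gave such an algorithm, based on dominant triplets. De Waal and van der Gaag [16] added a second list for *stable* triplets, which remain valid under all further conditioning. Their main result, Theorem 5.1 of [16], states that their procedure halts and that its two lists describe the closure. It gives no bound on the number of iterations, and the authors leave open how to recognise the triplets that become stable along the way.

Operators and bases have since been refined by Baioletti, Busanello and Vantaggi [1] and by Lopatatzidis and van der Gaag [4, 6]. Matúš [7] and Peña [11] represent a relation by its elementary triplets, whose two sides are single variables. Closest to our representation is that of van der Gaag and Bolt [3], who group the conditioning sets of elementary triplets into posets. It needs at least one entry for each independent pair of variables. On the side of complexity, Matúš [8] constructed inferences that require $2^{n-2}-1$ successive applications of the axioms. Niepert, Van Gucht and Gyssens [9] showed that probabilistic implication between stable statements is coNP-complete. Their axiomatisation contains a rule beyond those of [16], so this result concerns a different closure.

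In this paper we strengthen Theorem 5.1 of [16] in three respects.

- **Representation.** One operator handles ordinary statements, stable statements and everything in between. The size of the output is bounded independently of the number of variables, which is impossible with two lists. A second operator recovers the entire stable part.
- **Iterations.** Finiteness is replaced by an explicit bound that is exponential only in the number $w$ of variables that can destroy a given independence. The bound is tight up to a constant factor for $w\le\sqrt n$. For stable input the worst case is $\Theta(n^2)$.
- **Storage.** For stable input the closure can be listed in polynomial workspace, and its membership problem is PSPACE-complete.

Section 2 collects the necessary background. Scopes are introduced in Section 3 and the two operators in Section 4. Section 5 contains the algorithm and the main theorem. Lower bounds follow in Section 6, and Section 7 concludes.

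## 2 Independence and Dominance

Let $N$ be a set of $n\ge2$ variables. A *triplet* $\langle A,B|C\rangle$ consists of pairwise disjoint subsets of $N$, with non-empty *sides* $A$ and $B$. Its *symmetric image* is $\langle B,A|C\rangle$. Juxtaposition denotes union, and we identify a variable with its singleton. A *semi-graphoid* is a set of triplets closed under

- **A1:** $\langle X,Y|Z\rangle\to\langle Y,X|Z\rangle$;
- **A2:** $\langle X,YW|Z\rangle\to\langle X,Y|Z\rangle$;
- **A3:** $\langle X,YW|Z\rangle\to\langle X,Y|WZ\rangle$;
- **A4:** $\langle X,Y|Z\rangle\wedge\langle X,W|YZ\rangle\to\langle X,YW|Z\rangle$.

We write $\mathrm{sem}$ for closure under these axioms, and $\mathrm{stab}$ for closure under them together with *strong union*, $\langle X,Y|Z\rangle\to\langle X,Y|ZW\rangle$.

A triplet $\langle A,B|C\rangle$ is *stable* in a semi-graphoid $\mathcal I$ if $\mathcal I$ contains every triplet $\langle A,B|Z\rangle$ with $Z\supseteq C$. The stable triplets form the *stable part* of $\mathcal I$, which is closed under all five rules [16].

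The triplet $\langle A,B|C\rangle$ *s-dominates* $\langle X,Y|Z\rangle$ if $X\subseteq A$, $Y\subseteq B$ and $C\subseteq Z$. It *o-dominates* it if also $Z\subseteq ABC$. The closure of a set under A1–A3 consists of the triplets o-dominated by its members or by their symmetric images.

**Definition 2.1** *A* two-list representation *of a semi-graphoid $\mathcal I$ is a pair $(\mathcal L^U,\mathcal L^S)$ such that $\mathcal I$ consists of the triplets o-dominated by a member of $\mathcal L^U$ or s-dominated by a member of $\mathcal L^S$.*

This is the form of the output in [16].

We write $(ij|K)$ for the *elementary* triplet $\langle i,j|K\rangle$ and identify it with its symmetric image. Following Matúš [7], we use the rule

$$(ij|K)\wedge(ik|Kj)\ \to\ (ik|K)\wedge(ij|Kk), \tag{1}$$

and call $i$ its *pivot*. For a set $\mathcal G$ closed under A1–A3, let $\Phi(\mathcal G)$ be obtained by adding all conclusions of A4 with both premises in $\mathcal G$, and closing under A1–A3 again. The next lemma is a round-by-round form of Matúš's reduction to elementary triplets.

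**Lemma 2.2** *Let $\mathcal G$ be closed under A1–A3.*

*(a) If the premises of (1) are in $\mathcal G$, then its conclusions are in $\Phi(\mathcal G)$.*

*(b) Each elementary triplet of $\Phi(\mathcal G)$ follows from those of $\mathcal G$ by applications of (1) that all have the same pivot.*

*(c) If $\mathcal G$ contains all elementary triplets o-dominated by $\langle A,B|C\rangle$, then $\langle A,B|C\rangle\in\Phi^{|AB|-2}(\mathcal G)$.*

*Proof.* For (a), A4 gives $\langle i,jk|K\rangle$, which o-dominates both conclusions.

For (b), let $(xy|K)$, with $x\in X$, be o-dominated by the conclusion $\langle X,YW|Z\rangle$ of A4. In both premises we may replace $Z$ by $Z\cup(K\cap X)$ and $X$ by $x$. Call an ordering $y_1,y_2,\dots$ of $YW$ good if all triplets $(xy_s|Zy_1\cdots y_{s-1})$ can be derived with pivot $x$. By the premises, an ordering that lists $Y$ first is good. By (1), exchanging two neighbours preserves goodness. So all orderings are good, including one that starts with $K\setminus Z$ followed by $y$.

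Part (c) follows by induction on $|AB|$. If, say, $|B|\ge2$, we split $B$ into $Y$ and $W$ and apply A4 to $\langle A,Y|C\rangle$ and $\langle A,W|YC\rangle$. $\square$

## 3 Stability Within a Scope

An independence may survive conditioning on some variables and be destroyed by conditioning on others. We record variables of the first kind in the statement.

**Definition 3.1** *A* (scoped) statement *$\langle A,B|C;U\rangle$ is a triplet together with a* scope *$U$, where $ABC\subseteq U\subseteq N$. It* covers *the triplets $\langle X,Y|Z\rangle$ with*

$$X\subseteq A,\qquad Y\subseteq B,\qquad C\subseteq Z\subseteq U.$$

*It* dominates *$\langle A',B'|C';U'\rangle$ if $A'\subseteq A$, $B'\subseteq B$, $C\subseteq C'$ and $U'\subseteq U$. It* holds *in a semi-graphoid $\mathcal I$ if it covers only members of $\mathcal I$. The statements that are maximal under dominance among those that hold are the* primes *of $\mathcal I$.*

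A statement with $U=ABC$ is called *ordinary*; for it, covering is o-dominance. A statement with $U=N$ is called *stable*; for it, covering is s-dominance. A statement covers a triplet exactly when it dominates the corresponding ordinary statement.

For a set $\mathcal D$ of statements, $[\mathcal D]$ denotes the set of triplets covered by its members or by their symmetric images. This set is closed under A1–A3.

**Lemma 3.2** *Let $\mathcal P$ be the set of primes of a semi-graphoid $\mathcal I$.*

*(a) A triplet is in $\mathcal I$ iff a member of $\mathcal P$ covers it.*

*(b) The primes with scope $N$ are exactly the maximal triplets, under s-dominance, of the stable part of $\mathcal I$.*

*(c) For every two-list representation $(\mathcal L^U,\mathcal L^S)$ of $\mathcal I$, some set of at most $|\mathcal L^U|+|\mathcal L^S|$ primes covers $\mathcal I$.*

*Proof.* Every statement that holds is dominated by a prime, which covers all that the statement covers. This gives (a) and (c). Any triplet $\langle X,Y|Z\rangle$ covered by $\langle A,B|C;N\rangle$ is o-dominated by $\langle A,B|Z\setminus AB\rangle$. Hence $\langle A,B|C;N\rangle$ holds iff $\langle A,B|C\rangle$ is stable. Only statements with scope $N$ can dominate it, and among these, dominance is s-dominance. This gives (b). $\square$

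We measure an input by two parameters.

**Definition 3.3** *Let $\mathcal M$ be a set of $m$ statements. A variable $x$ is* destabilising *if some $\langle X,Y|Z\rangle\in[\mathcal M]$ with $x\notin XYZ$ has $\langle X,Y|Zx\rangle\notin[\mathcal M]$. The set of these variables is denoted by $\Omega$, and its size by $w$.*

*Two variables belong to the same* atom *if none of the sets $A,B,C,U$ of any member of $\mathcal M$ separates them. The number of atoms is denoted by $\alpha$.*

A variable that lies in every scope is not destabilising, so $w=0$ for stable input. A statement assigns one of five roles to each variable, so $\alpha\le\min(n,5^m)$.

## 4 Operators on Scoped Statements

Throughout this section, $u=\langle A,B|C;U\rangle$ and $v=\langle I,J|K;V\rangle$. Our first operator performs contraction.

**Definition 4.1** *Let $B^*=(B\cap V)\cup(J\setminus C)$. If $C\subseteq V$, $K\subseteq U$, $A\cap I\ne\varnothing$ and $B^*\neq\varnothing$, then*

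$$u\circ v=\langle A\cap I,\ B^*\,|\,C\cup(K\setminus B);\ (U\cap V)\cup J\rangle .$$

*In all other cases $u\circ v$ is undefined.*

The first three sets are pairwise disjoint and lie in the fourth, so the result is a statement. On two ordinary statements, $\circ$ is Studený's operator $\star$ [15]. On two stable statements it is the operator $\diamond$ of [16]. On a mixed pair it yields a single statement, where Step 3 of [16] enumerates a family of triplets.

**Lemma 4.2** *(a) Every triplet covered by $u\circ v$ is in $\Phi([\{u,v\}])$.*

*(b) If $u$ covers $\langle X,Y|Z\rangle$ and $v$ covers $\langle X,W|YZ\rangle$, then $u\circ v$ is defined and covers $\langle X,YW|Z\rangle$.*

*Proof.* For (a), put $X=A\cap I$. A covered triplet with conditioning set $Z'$ is o-dominated by $\langle X,B^*|Z\rangle$, where $Z=Z'\setminus XB^*$. Since $Z\cap J\subseteq C$, we have

$$C\cup(K\setminus B)\subseteq Z\subseteq U\cap V.$$

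Put $Y=B\cap V$ and $W=B^*\setminus Y\subseteq J$. Then $K\subseteq YZ\subseteq V$. So $u$ covers $\langle X,Y|Z\rangle$ if $Y\ne\varnothing$, and $v$ covers $\langle X,W|YZ\rangle$ if $W\ne\varnothing$. The triplet $\langle X,B^*|Z\rangle$ is one of these two or follows from them by A4.

For (b), the hypotheses give $C\subseteq Z\subseteq U\cap V$ and $K\subseteq YZ\subseteq U$. They also give $X\subseteq A\cap I$, $Y\subseteq B\cap V$, $W\subseteq J\setminus C$ and $K\setminus B\subseteq Z$. These are the required inclusions. $\square$

Our second operator detects stability. Step 4 of [16] is meant for this purpose, but its test omits the condition that the triplet itself be in the relation. With $N=abc$, for instance, it passes from $\langle a,b|c\rangle$ to $\langle a,b|\varnothing\rangle$. We use instead an adaptation of the consensus operation of Blake [2] and Quine [12].

**Definition 4.3** *If $K\setminus U$ is a single variable $x$, $C\subseteq V$, $A\cap I\ne\varnothing$ and $B\cap J\ne\varnothing$, then*

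$$u\oplus v=\langle A\cap I,\ B\cap J\,|\,C\cup(K\setminus x);\ (U\cap V)\cup x\rangle .$$

*In all other cases $u\oplus v$ is undefined.*

**Lemma 4.4** *(a) Every triplet covered by $u\oplus v$ is covered by $u$ or by $v$.*

*(b) Let $q=\langle X,Y|Z;S\rangle$ and $x\in S\setminus XYZ$. If $u$ dominates $\langle X,Y|Z;S\setminus x\rangle$ and $v$ dominates $\langle X,Y|Zx;S\rangle$, then one of $u$, $v$ and $u\oplus v$ dominates $q$.*

*Proof.* In (a), the triplet is covered by $v$ if its conditioning set contains $x$, and by $u$ otherwise.

In (b), $u$ dominates $q$ if $x\in U$, and $v$ does so if $x\notin K$. In the remaining case, $K\subseteq Zx$ and $Z\subseteq U$ give $K\setminus U=\{x\}$. As $C\subseteq Z\subseteq V$, $X\subseteq A\cap I$ and $Y\subseteq B\cap J$, the statement $u\oplus v$ is defined. Its conditioning set lies in $Z$ and its scope contains $S$. $\square$

## 5 Closure Algorithm

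The input is a non-empty set $\mathcal M$ of statements, and the relation to be represented is $\mathcal I=\mathrm{sem}([\mathcal M])$. The setting of [16] is the case in which each member of $\mathcal M$ is ordinary or stable.

### 5.1 Procedure

Let $\mathcal D_0$ consist of the maximal statements among the members of $\mathcal M$ and their symmetric images. An iteration turns $\mathcal D_t$ into $\mathcal D_{t+1}$ as follows.

1. Form $u\circ v$ for all $u,v\in\mathcal D_t$ for which it is defined.
2. Form $u\oplus v$ for all $u,v\in\mathcal D_t$ for which it is defined.
3. Add these statements and their symmetric images to $\mathcal D_t$, and keep only the maximal ones.

The procedure halts as soon as $\mathcal D_{t+1}=\mathcal D_t$. Lemmas 4.2 and 4.4(a) give

$$[\mathcal D_{t+1}]=\Phi([\mathcal D_t]). \tag{2}$$

Let $\mathcal E_t$ and $\mathcal E$ be the sets of elementary triplets of $[\mathcal D_t]$ and $\mathcal I$, respectively. By (2) and Lemma 2.2, $\mathcal E$ is the closure of $\mathcal E_0$ under rule (1).

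### 5.2 Elaboration on Step 1

We call $K\setminus\Omega$ the *key* of $(ij|K)$. The *restricted rule* is rule (1) with the second conclusion, $(ij|Kk)$, allowed only if $k\in\Omega$. Under the restricted rule, the key of each premise contains the key of the conclusion.

**Lemma 5.1** *$\mathcal E$ is the closure of $\mathcal E_0$ under the restricted rule. Moreover, if $(ij|K)\in\mathcal E$ and $x\notin\Omega\cup ijK$, then $(ij|Kx)\in\mathcal E$.*

*Proof.* Let $\mathcal E'$ be the restricted closure. We first prove the second assertion for $\mathcal E'$, by induction on derivations. For members of $\mathcal E_0$ it holds by the definition of $\Omega$. Now consider a conclusion of (1), and a variable $x\notin\Omega$ that does not occur in it. If $x\notin ijkK$, we add $x$ to both premises and apply the same rule. Otherwise the conclusion is $(ik|K)$ and $x=j$, and the required triplet is the second premise.

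It follows that for $k\notin\Omega$, $\mathcal E'$ contains $(ij|Kk)$ whenever it contains $(ij|K)$. So $\mathcal E'$ is closed under the full rule, and $\mathcal E'=\mathcal E$. $\square$

**Lemma 5.2** *$\mathcal E_T=\mathcal E$ for $T=(n-w+1)(2n+w^2)2^w$.*

*Proof.* Fix a key $L$, and suppose that $\mathcal E_t$ contains all members of $\mathcal E$ whose key has more than $|L|$ elements. We show that all members with key $L$ are present after at most $(2n+w^2)2^w$ further iterations. As there are $n-w+1$ sizes of keys, the lemma then follows by downward induction on the size.

Let $s\ge t$ be such that $\mathcal E_s$ misses a member of $\mathcal E$ with key $L$. In a restricted derivation of this member, take the first missing triplet $e_s$ with key $L$. Its premises have key $L$ or a larger key, so they are in $\mathcal E_s$. By Lemma 2.2(a), $e_s\in\mathcal E_{s+1}\setminus\mathcal E_s$.

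It remains to count the triplets $e_s$. At most $w^22^w$ of them have both sides in $\Omega$. Each of the others can be written as $e_s=(ij|K)$ with $j\notin\Omega$, and we charge it to the pair $(i,K)$. There are at most $n2^w$ such pairs.

Once $e_s$ has been charged to $(i,K)$, consider any $(ik|K)\in\mathcal E$ with $k\ne j$. By Lemma 5.1, $(ik|Kj)\in\mathcal E$. This triplet has a larger key and therefore is in $\mathcal E_t$. Together with $e_s$ it gives $(ik|K)\in\mathcal E_{s+2}$. Hence the only later triplet that can be charged to $(i,K)$ is $e_{s+1}$, and each pair is charged at most twice. $\square$

### 5.3 Elaboration on Step 2

When all elementary triplets are covered, few iterations remain.

**Lemma 5.3** *If $\mathcal E_T=\mathcal E$, then $\mathcal D_t$ is the set of primes of $\mathcal I$ for all $t\ge T+n-2$.*

*Proof.* We claim that each statement $q=\langle A,B|C;U\rangle$ that holds in $\mathcal I$ is dominated by a member of $\mathcal D_{T+|U\setminus C|-2}$. We use induction on $|U\setminus ABC|$. For ordinary $q$ the claim is Lemma 2.2(c). Otherwise, choose $x\in U\setminus ABC$. Both $\langle A,B|C;U\setminus x\rangle$ and $\langle A,B|Cx;U\rangle$ hold, and by induction both are dominated one iteration earlier. Lemma 4.4(b) completes the induction.

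For $t\ge T+n-2$, the set $\mathcal D_t$ thus dominates every statement that holds. Its own members hold by (2), and they are pairwise incomparable. So they are exactly the primes. $\square$

### 5.4 Correctness and complexity of the algorithm

We can now state our main result.

**Theorem 5.4** *Let $\mathcal M$ be a set of $m$ scoped statements on $n$ variables, with $w$ destabilising variables and $\alpha\le\min(n,5^m)$ atoms. Let $\mathcal I=\mathrm{sem}([\mathcal M])$.*

*(a) The procedure halts after at most*

$$(n-w+1)(2n+w^2)\,2^w+n$$

*iterations. For stable input this number is $2n^2+3n$.*

*(b) It returns the set of primes of $\mathcal I$. These cover exactly $\mathcal I$, and those with scope $N$ are the maximally s-dominant triplets of the entire stable part of $\mathcal I$.*

*(c) Every $\mathcal D_t$ has at most $5^\alpha$ members. With sets written as lists of atoms, the running time is $O(mn)+2^{O(\alpha)}$, which is linear in $n$ for fixed $m$.*

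*(d) There is also an algorithm that decides membership in $\mathcal I$, and lists the primes, in workspace $O(2^wn^3)$.*

*Proof.* If $\mathcal D_{t+1}=\mathcal D_t$, then further iterations would change nothing. Parts (a) and (b) therefore follow from Lemmas 5.2, 5.3 and 3.2.

For (c), both operators form only Boolean combinations of the sets in their arguments. In $\oplus$ this includes the set $\{x\}=K\setminus U$. So every statement generated assigns one of five roles to each atom, and there are at most $5^\alpha$ of them. Every iteration but the last increases the number of such statements that are dominated. The atoms are found by partition refinement in time $O(mn)$, and the remaining work is polynomial in $5^\alpha$.

For (d), we find $\Omega$ by running through all triplets, in workspace $O(n)$. For a key $L$, we compute the members of $\mathcal E$ with key $L$ in a table of at most $n^22^w$ bits. The table is initialised from $\mathcal E_0$. We then sweep through all instances of the restricted rule whose conclusion has key $L$, until nothing changes. A premise with key $L$ is looked up in the table. A premise with a larger key is decided by a recursive call, whose space is released afterwards. The result is correct by Lemma 5.1, and the recursion has depth at most $n+1$.

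By Lemma 2.2(c), a statement holds iff all elementary triplets that it covers are in $\mathcal E$. This decides membership in $\mathcal I$. To list the primes, we run through all statements and test each of them and all statements that dominate it. These loops need $O(n)$ further bits. $\square$

The set of primes may contain redundant members. By Lemma 3.2(c), a smallest covering subset is at most as large as any two-list representation. Such a subset can be found by exhaustive search in time depending on $\alpha$ alone. Indeed, whether a prime covers $\langle X,Y|Z\rangle$ depends only on which atoms each of $X,Y,Z$ meets and which atoms $Z$ contains.

## 6 Complexity of Semi-graphoid Closure

We now compare Theorem 5.4 with the two-list representation, and examine how far its bounds can be improved.

### 6.1 Size of the representation

The *strong complexity* of $\mathcal I$ is defined in [16] as the least value of $|\mathcal L^U|+|\mathcal L^S|$ with $\mathrm{sem}(\mathcal L^U)\cup\mathrm{stab}(\mathcal L^S)=\mathcal I$. It is a lower bound on the size of every two-list representation.

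**Proposition 6.1** *For every $n\ge4$ there are one ordinary and one stable statement whose closure has six primes, but strong complexity at least $2^{n-4}$.*

*Proof.* Let $N=abcdR$ with $|R|=n-4$. Take

$$u=\langle aR,b|\varnothing;abR\rangle,\qquad v=\langle a,c|b;N\rangle,$$

and put $p=u\circ v=\langle a,bc|\varnothing;abcR\rangle$. Then $u\circ p=p\circ v=p$, while $p\circ u$ is dominated by $u$, $v\circ p$ is dominated by $v$, and $v\circ u$ is undefined. The products of the symmetric image of $p$ with that of $u$ or $v$, in either order, are dominated by the latter image. Every statement satisfies $q\circ q=q$. No other $\circ$-products and no $\oplus$-products are defined. So the primes are $u,v,p$ and their symmetric images.

Suppose $\mathrm{sem}(\mathcal L^U)\cup\mathrm{stab}(\mathcal L^S)=\mathcal I$. For each $Z\subseteq R$, we have $(ac|Z)\in\mathcal I$ and $(ac|Zd)\notin\mathcal I$. Hence $(ac|Z)\in\mathrm{sem}(\mathcal L^U)$.

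Say that a triplet has type $Z$ if it has $a$ and $c$ on opposite sides and its conditioning set is $Z$ or $Zb$. Any triplet of $\mathcal I$ with $a$ and $c$ on opposite sides has both sides within $abc$. Consequently, an application of A1–A4 within $\mathcal I$ with a conclusion of type $Z$ has a premise of type $Z$. So $\mathcal L^U$ contains a triplet of each of the $2^{n-4}$ types. $\square$

The doubly exponential dependence on $m$ in Theorem 5.4(c) is necessary.

**Proposition 6.2** *For every $m\ge3$ there are $m$ ordinary statements whose closure is not of the form $[\mathcal D]$ with $|\mathcal D|<2^{2^{m-2}}$.*

*Proof.* Take a variable $z$ and pairs $P_\sigma=\{x_\sigma,y_\sigma\}$ for $\sigma\in\{0,1\}^{m-2}$. Let $X$ and $Y$ collect the $x_\sigma$ and the $y_\sigma$, and put $P=XY$. Let $A_t$ be the union of the pairs with $\sigma_t=0$. The input consists of $\langle z,Y|X\rangle$, $\langle z,X|Y\rangle$ and the $m-2$ triplets $\langle A_t,P\setminus A_t|\varnothing\rangle$.

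Products of the latter triplets and their symmetric images give $\langle P_\sigma,P\setminus P_\sigma|\varnothing\rangle$, and hence $\langle y_\sigma,P\setminus P_\sigma|x_\sigma\rangle$. Contraction with $(y_\sigma z|P\setminus y_\sigma)$ yields $(zy_\sigma|Z)$ whenever $x_\sigma\in Z\subseteq P\setminus y_\sigma$. The same holds with $x_\sigma$ and $y_\sigma$ exchanged. By Lemma 2.2(c), the closure contains $\langle z,P\setminus R|R\rangle$ for each of the $2^{2^{m-2}}$ sets $R$ that select one variable from every pair.

A statement that covers these triplets for two sets $R$ and $R'$ differing on $P_\sigma$ also covers $(zx_\sigma|R\cap R')$. This triplet is not in the closure. It fails, while the input holds, in the distribution in which $z=x_\sigma=y_\sigma$ is a fair bit and all other variables are constant. $\square$

### 6.2 Number of iterations

That exponentially long inferences exist is due to Matúš [8]. The next theorem gives the joint dependence on $n$ and $w$. It matches Theorem 5.4(a) up to a constant factor for $w\le\sqrt n$, and up to a factor $O(n^2)$ in general.

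**Theorem 6.3** *For all $w\ge0$ and $n\ge w+4$, some input on $n$ variables, with at most $w$ destabilising ones, requires at least $\lfloor (n-w-1)^2/4\rfloor\,2^w$ iterations. For $w=0$ the input can be taken to be stable.*

*Proof.* We force an independence to travel back and forth along a path, with its conditioning set advancing by one step at each end.

*The input.* Put $\ell=\lceil(n-w-1)/2\rceil$, $r=\lfloor(n-w-1)/2\rfloor$ and $g=2^w$. Take *path variables* $v_0,\dots,v_\ell$, *counters* $x_1,\dots,x_r$, and a set $\Omega_0$ of $w$ further variables. Let $\Gamma_0=\varnothing,\Gamma_1,\dots,\Gamma_{g-1}$ be a Gray code, that is, a list of all subsets of $\Omega_0$ in which neighbours differ in one variable.

For $K\subseteq N$, define $h(K)$ by $K\cap\Omega_0=\Gamma_{h(K)}$. Let $p(K)$ be the largest index of a counter in $K$, or $0$ if there is none. Put

$$\varphi(K)=p(K)g+\begin{cases}h(K)&\text{if }p(K)\text{ is even,}\\ g-1-h(K)&\text{if }p(K)\text{ is odd.}\end{cases}$$

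Let $\pi(q)=v_0$ for even $q$ and $\pi(q)=v_\ell$ for odd $q$. The input consists of all elementary triplets of the following kinds, taken as ordinary statements:

- *links* $(v_{s-1}v_s|K)$, where $K$ contains $x_r$ or a path variable;
- *code switches* $(\pi(h)\,y|K)$, where $y\in\Omega_0$, $0\le h\le g-2$ and $\{h(K),h(Ky)\}=\{h,h+1\}$;
- *counter switches* $(\pi((p+1)g-1)\,x_{p+1}|K)$, where $0\le p<r$, $x_p\in K$ if $p>0$, and $h(K)$ equals $g-1$ for even $p$ and $0$ for odd $p$.

Adding a variable outside $\Omega_0$ to $K$ preserves each kind. So $\Omega\subseteq\Omega_0$, and for $w=0$ all scopes can be enlarged to $N$ without changing $[\mathcal M]$. Being a switch does not depend on the path variables in $K$. From the definitions, a switch $(vy|K)$ with $v\in\{v_0,v_\ell\}$ satisfies

$$\varphi(K)=\varphi(Ky)\quad\text{or}\quad\{\varphi(K),\varphi(Ky)\}=\{q,q+1\}\text{ with }\pi(q)=v. \tag{3}$$

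*No new switches arise.* We claim that each member of $\mathcal E$ is a switch or a *path triplet* $(v_{s-1}v_s|K)$. Each conclusion of (1) is obtained from one premise by adding to or removing from its conditioning set the non-pivot side of the other premise. We must show that this turns a switch into a switch. That is clear if the variable moved is a path variable. Otherwise the premises are switches $(vy|K)$ and $(vy'|Ky)$ at the same end $v$, and there are three cases.

- Two code switches would be distinct steps of the Gray code meeting at $Ky\cap\Omega_0$. Such steps are consecutive and belong to different ends, so this case does not occur.
- For one switch of each kind, $g$ is even and the counter switch belongs to $v_\ell$. The code step involves $\Gamma_0$ or $\Gamma_{g-1}$, so it has $h\in\{0,g-2\}$ and belongs to $v_0$. This case does not occur either.
- Two counter switches have indices of equal parity. For $g>1$ this follows from $h(K)=h(Ky)$, and for $g=1$ from their common end. Neither counter is then the one required by the other switch, so both conclusions are switches.

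*Progress is slow.* Give a path triplet $(v_{s-1}v_s|K)$ with no path variable in $K$ the *rank*

$$\ell\varphi(K)+\begin{cases}\ell-s&\text{if }\varphi(K)\text{ is even,}\\ s-1&\text{if }\varphi(K)\text{ is odd.}\end{cases}$$

All ranked triplets of $\mathcal E_0$ have rank at least $\ell rg$. Consider a derivation of a ranked triplet with a single pivot, which must be a path variable.

If the pivot is an interior variable $v_s$, then each ranked conclusion has a ranked premise with the same $K$. Only the pairs $v_{s-1}v_s$ and $v_sv_{s+1}$ occur, and their ranks differ by one.

If the pivot is an end $v$, then each ranked conclusion comes from a switch and a ranked premise on the same pair. By (3), $\varphi$ is constant or stays within one of the disjoint sets $\{q,q+1\}$ with $\pi(q)=v$. The corresponding ranks at that end are $\ell(q+1)-1$ and $\ell(q+1)$.

By Lemma 2.2(b), the least rank therefore drops by at most one in each iteration.

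*Rank zero is reached.* For $0\le q\le rg$, let $K_q$ be the set of the form $x_1\cdots x_p\Gamma_h$ with $\varphi(K_q)=q$. All path triplets given $K_{rg}$ are links. The sets $K_q$ and $K_{q+1}$ differ in one variable $y$, and $(\pi(q)\,y|K_q\cap K_{q+1})$ is a switch. So rule (1) carries the path triplet at the end $\pi(q)$ from $K_{q+1}$ to $K_q$. Using the links as second premises, it then yields all path triplets given $K_q$. Finally we obtain $(v_{\ell-1}v_\ell|\varnothing)$, which has rank $0$. This takes at least $\ell rg$ iterations. $\square$

### 6.3 Membership in the stable closure

Theorem 5.4(d) places derivability from stable statements in PSPACE. We show that it is complete for that class. The reduction treats conditioning variables as hypotheses, in the spirit of Statman's reduction for intuitionistic logic [13].

**Theorem 6.4** *Deciding whether a triplet belongs to $\mathrm{stab}(\mathcal L)$, for a given set $\mathcal L$ of triplets, is PSPACE-complete. This remains so if all triplets are elementary and have at most three conditioning variables.*

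*Proof.* Let $\mathcal M$ consist of the members of $\mathcal L$ with scope $N$. Then $w=0$, and $\mathrm{sem}([\mathcal M])$ is closed under strong union by Lemmas 5.1 and 2.2(c). It thus equals $\mathrm{stab}(\mathcal L)$, and Theorem 5.4(d) gives the upper bound.

Deciding the truth of $Q_1x_1\cdots Q_kx_k\,\psi$, where $\psi$ is a disjunction of terms of at most three literals, is PSPACE-complete; this is the complement of the conjunctive version [5, 14]. Given such a formula, let $N$ consist of its $2k$ literals and of *nodes* arranged in the layers

$$\{o\},\ \{q_1\},\ \{a_1,b_1\},\ \{q_2\},\ \dots,\ \{a_k,b_k\},\ \{q_{k+1}\}.$$

Put $\lambda(a_t)=\{x_t\}$ and $\lambda(b_t)=\{\bar x_t\}$, and $\lambda(v)=\varnothing$ for all other nodes. Each node $v\ne o$ has a family $\mathcal F(v)$ of sets. For $t\le k$,

- $\mathcal F(q_t)=\{\{a_t\},\{b_t\}\}$ if $Q_t=\exists$, and $\mathcal F(q_t)=\{\{a_t,b_t\}\}$ if $Q_t=\forall$;
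- $\mathcal F(a_t)=\mathcal F(b_t)=\{\{q_{t+1}\}\}$.

The family $\mathcal F(q_{k+1})$ consists of the terms of $\psi$, read as sets of literals.

The set $\mathcal L$ consists of the triplets $(uv|F)$, for $u$ in the layer just before $v$ and $F\in\mathcal F(v)$, and the triplets $(a_tx_t|\varnothing)$ and $(b_t\bar x_t|\varnothing)$. We show that $(oq_1|\varnothing)\in\mathcal E$ iff the formula is true.

For $K\subseteq N$ we define, starting from the last layer, when $K$ *supports* a node $v\neq o$. This is so if there is an $F\in\mathcal F(v)$ each member of which is in $K$ or is a node supported by $K\cup\lambda(v)$. Unfolding the definition shows that $\varnothing$ supports $q_1$ iff the formula is true. It also gives three properties:

1. support is preserved when $K$ grows;
2. support of $v$ is unaffected by adding to $K$ a node from the layer of $v$ or an earlier layer;
3. support of $v$ is unaffected by adding $\lambda(v)$ to $K$.

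*Support implies derivability.* Suppose that a set $K$ of literals supports $v$, with witness $F$, and let $u$ be in the layer just before $v$. We show $(uv|K)\in\mathcal E$ by induction from the last layer. With $K'=K\cup\lambda(v)$, we have $(uv|K'\cup F)\in\mathcal E_0$. Each $z\in F\setminus K$ is a node supported by $K'$, so $(vz|K')\in\mathcal E$ by induction. Strong union and rule (1) with pivot $v$ remove these nodes from the conditioning set one at a time. The literal in $\lambda(v)\setminus K$, if there is one, is removed in the same way.

*Derivability implies support.* We claim that each member of $\mathcal E$ has one of two forms:

- $(vx|K)$ with $\lambda(v)=\{x\}$;
- $(uv|K)$, where $u$ is in the layer just before $v$ and $K\cup\lambda(u)$ supports $v$.

This is true in $\mathcal E_0$, and rule (1) creates no new pairs of sides. By Lemma 5.1, it suffices to consider $(uv|K)$ derived from $(uv|Kj)$ and one of $(uj|K)$ and $(vj|K)$. By induction, $Kj\cup\lambda(u)$ supports $v$, say with witness $F$. We must show that $j$ can be dropped.

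If $j$ is a literal, then $j\in\lambda(u)\cup\lambda(v)$, and the assertion is trivial or follows from property 3. If $j$ is a node in the layer of $v$ or an earlier one, it follows from property 2. Otherwise $j$ is in the layer just after $v$, and the other premise is $(vj|K)$. By induction and property 1, $K\cup\lambda(u)\cup\lambda(v)$ supports $j$. The other members of $F$ lie in the layer of $j$, so by property 2 their support does not depend on $j$. Thus $F$ remains a witness without $j$, which proves the claim.

Taking $u=o$, $v=q_1$ and $K=\varnothing$ in both directions completes the proof. $\square$

Unless $\mathrm{coNP}=\mathrm{PSPACE}$, derivability from the five axioms of [16] is therefore strictly harder than derivability in the stronger system of [9].

### 6.4 Recognition of stable triplets

Section 5.5 of [16] asks for an efficient way to recognise stable triplets among the ordinary ones. Theorem 5.4 does so in linear time for any fixed number of input statements. In general no polynomial test exists unless $\mathrm P=\mathrm{NP}$, even when the closure has already been computed.

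**Theorem 6.5** *Given all maximally o-dominant triplets of a semi-graphoid $\mathcal I$, deciding whether a given triplet of $\mathcal I$ is stable is coNP-complete.*

*Proof.* An enlarged conditioning set for which the triplet is not o-dominated certifies instability. So the problem is in coNP.

Satisfiability remains NP-complete if each clause has only positive or only negative literals [5]. Take such a formula on a set $R$ of variables, with at least one positive clause. Let $P$ range over the variable sets of the negative clauses, and $Q$ over the complements in $R$ of those of the positive clauses. An assignment whose set of true variables is $Z$ falsifies the formula iff $Z$ contains some $P$ or lies in some $Q$.

On $N=abR$, let $\mathcal I$ be the closure under A1–A3 of the triplets $\langle b,a(R\setminus P)|P\rangle$, $\langle a,bQ|\varnothing\rangle$ and, for $P\subsetneq Q$, $\langle ab,Q\setminus P|P\rangle$. Its maximally o-dominant triplets are among these and their symmetric images, and can be found in polynomial time. Up to symmetry, the members of $\mathcal I$ are the triplets of the forms

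1. $\langle b,Y|Z\rangle$ with $Z\supseteq P$ for some $P$;
2. $\langle a,Y|Z\rangle$ with $YZ\subseteq bQ$ for some $Q$;
3. $\langle ab,Y|Z\rangle$ with $Z\supseteq P$ and $YZ\subseteq Q$ for some $P$ and $Q$.

To verify A4, let $\langle X,Y|Z\rangle$ and $\langle X,W|YZ\rangle$ be in $\mathcal I$.

- If $X\not\subseteq ab$, then $Y$ and $W$ are $a$ and $b$ in some order. The premises are symmetric images of forms 1 and 2, and the conclusion is a symmetric image of form 3.
- If $X=ab$, then both premises have form 3, and so has the conclusion.
- If $X=b$, then the first premise has form 1, or else $Y=a$ and the second has. Either way $Z$ contains some $P$, and the conclusion has form 1.
- If $X=a$, then the second premise has form 2, or else $W=b$ and the first has. Either way $YWZ$ lies in some $bQ$, and the conclusion has form 2.

So $\mathcal I$ is a semi-graphoid. For $Z\subseteq R$, it contains $(ab|Z)$ iff $Z$ falsifies the formula. Hence $(ab|\varnothing)\in\mathcal I$ is stable iff the formula is unsatisfiable. $\square$

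## 7 Conclusion

Attaching a scope to each statement merges the two lists of de Waal and van der Gaag into one canonical list. Its size is bounded independently of the number of variables, and the whole stable part can be read from it. The number of iterations and the workspace needed for the closure are exponential only in the number of destabilising variables. For stable input, the worst case is $\Theta(n^2)$ iterations and the membership problem is PSPACE-complete. When $w$ is much larger than $\sqrt n$, our bounds on the number of iterations differ by a polynomial factor, and we leave the exact order in that range open.
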